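# Trading off Rewards and Errors without Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit experiment often has to reward its participants and also estimate the mean of every arm. Erraqabi et al. (2017) expressed this goal as a concave function of the allocation, with weight $w<1$ on rewards. They proved regret $\widetilde O(N^{-1/2})$ after $N$ pulls for a learner that sees every past outcome. We study what can be achieved when the pulls are divided among sites that make $n$ pulls each and never communicate. For a fixed number of arms with rewards in $[0,1]$, the minimax regret is $\Theta(N^{-1/4}+n^{-1/3})$. If all variances are at least $s$, then after a burn-in it lies between $e^{-C\kappa n}$ and $O(1/N)+e^{-c\kappa n}$, where $\kappa=\min\{s,(1-w)^2s^{2/5}\}$. Thus $\Theta(\kappa^{-1}\log N)$ pulls per site suffice for regret $O(1/N)$ and are necessary for any polynomial rate. The same results give the optimal regret of a single learner judged by its expected allocation: $\Theta(n^{-1/3})$ in general, and $e^{-\Theta(\kappa n)}$ under the variance condition.

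## 1 Introduction

We study multi-armed bandit (MAB) experiments that serve two purposes. The participants want arms with large means, while the experimenter wants an accurate estimate of every mean, as in *active exploration* (Antos et al., 2010). Following Liu et al. (2014), Erraqabi et al. (2017) combined the two purposes into a function $f_w$ of the proportions of pulls. Their ForcingBalance algorithm estimates the maximizer of $f_w$ from all past observations and steers the global pull counts toward it.

The schools, clinics or devices that take part in a study may be unable to exchange data until it ends. Each site then adapts to its own short history, although the study is judged on the pooled data. If only rewards count, pooling does not help, because the total regret is the sum of the regrets of the sites. For $f_w$, one site's excess of pulls on an arm can offset another site's deficit. We ask how far this cancellation can go, and hence how much of the history a learner needs.

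Earlier guarantees for the tradeoff concern a central learner. Berthet and Perchet (2017) obtain $O(\log^2N/N)$ for smooth, strongly concave functions of the allocation with an interior optimum. Simchi-Levi and Wang (2023) and Lin et al. (2026) treat other formulations of the tradeoff. Carpentier and Munos (2012) prove a distribution-free lower bound for stratified sampling using nearly deterministic arms, an idea that we borrow. Applying a centralized guarantee at each site gives a bound that is polynomial in $n$ and does not improve with the number of sites. Distributed bandit algorithms overcome this by exchanging messages (Wang et al., 2020).

Without messages the obstacle is bias, as in the averaging of estimators (Zhang et al., 2013). The closest work in technique is on *Bernoulli factories*, which turn a coin of unknown bias $p$ into one of bias $g(p)$ (Keane and O'Brien, 1994). Nacu and Peres (2005) showed that exponentially fast simulation corresponds to analyticity of $g$. In our problem, the samples that a factory consumes are themselves part of the allocation that it must get right. We also need to know how the exponent depends on $w$ and on the variances.

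Our contributions are as follows. **1)** We introduce two algorithms for isolated sites, RaceBalance and AuditBalance (Sect. 3). **2)** We find the distribution-free minimax regret, with no logarithmic gap, for every number of sites (Thm. 1). **3)** When the variances are bounded below, we show that the cost of isolation is exponentially small in $n$. We determine the exponent up to factors that depend only on the number of arms (Thm. 2). **4)** We exhibit the two families of instances that prevent any further improvement (Sect. 5).

## 2 Balancing Rewards and Errors across Sites

There are $K\ge2$ arms. Arm $i$ has a distribution on $[0,1]$ with mean $\mu_i$ and variance $\sigma_i^2$. Throughout, $c$ and $C$ are positive constants that depend only on $K$ and may change from line to line.

Fix $w\in[0,1)$ and put $a=(1-w)/(2K)$. On the simplex $\mathcal D_K$, the objective and the regret of Erraqabi et al. are

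$$f_w(\lambda)=w\sum_i\lambda_i\mu_i-2a\sum_i\frac{\sigma_i}{\sqrt{\lambda_i}},\qquad R(\lambda)=\sup_{\mathcal D_K}f_w-f_w(\lambda),$$

with $0/0=0$. The function $R$ is convex.

A *deployment* consists of $M$ sites, each making $n$ pulls, so that $N=Mn$. The sites may use different policies and a shared random seed, but each observes only its own pulls. Let $\widetilde\lambda$ be the pooled proportions of pulls and let $\bar\lambda=\mathbb E\widetilde\lambda$. Write $\mathcal P_s$ for the set of instances whose variances are all at least $s$. We define

$$\mathfrak R_s(M,n)=\inf_{\text{deployments}}\ \sup_{\mathcal P_s}\ \mathbb E R(\widetilde\lambda),\qquad 
\mathfrak R_s(\infty,n)=\inf_{\text{policies of horizon }n}\ \sup_{\mathcal P_s}\ R(\bar\lambda).$$

We call the second quantity the *ex-ante* regret, and we read $N=\infty$ when $M=\infty$. It corresponds to the infinite-trials criterion in convex reinforcement learning (see Mutti et al., 2022).

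The ex-ante regret also has a direct statistical meaning. Suppose that $M\to\infty$ independent sites run one policy. By Wald's identities and the central limit theorem, the pooled sample mean of arm $i$ has asymptotic variance $\sigma_i^2/(N\bar\lambda_i)$. So $f_w(\bar\lambda)$ measures the actual estimation errors despite the adaptive sampling.

A single policy can imitate a uniformly chosen site. Jensen's inequality therefore gives

$$\mathfrak R_s(\infty,n)\le \mathfrak R_s(M,n)\quad\text{for every }M. \tag{1}$$

We describe good allocations through a Lagrange multiplier. For a *level* $y>w\max_i\mu_i$, the *price* and the *demand* of arm $i$ are

$$x_i=y-w\mu_i,\qquad \ell_i=(a\sigma_i/x_i)^{2/3}.$$

**Lemma 1.** *Fix a level. If $\lambda\in\mathcal D_K$ satisfies $\lambda_i=d_i+o_i$ with $d_i>0$ and $o_i\ge0$, then*

$$R(\lambda)\le\sum_i x_i\Big(\frac{(d_i-\ell_i)^2}{d_i}+o_i\Big).$$

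*If all variances are positive, exactly one level has $\sum_i\ell_i=1$. At that level the maximizer of $f_w$ is $\lambda^*=\ell$, and $a\sigma_i\le x_i\le C$. Moreover, $R(\lambda)\ge\frac34a\sigma_1(\lambda_1-\lambda_1^*)^2$ for all $\lambda\in\mathcal D_K$.*

For $0<s\le1/16$, define

$$\kappa=\min\{s,\ (1-w)^2s^{2/5}\}.$$

Since $a\sqrt s\ge\kappa/(2K)$, Lemma 1 provides $c_1=c_1(K)>0$ such that, on $\mathcal P_s$,

$$\min_i\lambda_i^*\ge2\gamma,\qquad\text{where }\gamma=c_1\kappa^{2/3}. \tag{2}$$

## 3 The RaceBalance and AuditBalance Algorithms

**Why replication is not enough.** Pooling reduces the variance of the allocation but leaves its bias unchanged. Reducing the bias takes many samples of every arm, and these may exceed what $\lambda^*$ allots to an arm of small variance. Both of our algorithms let a small fraction of the sites sample such an arm heavily, in a way that keeps the average correct.

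**Racing.** The demand of an arm is proportional to $(\sigma_i^2)^{1/3}$. From two pulls $X,X'$ of arm $i$ we obtain a *coin* that shows heads with conditional probability $(X-X')^2/2$, and hence with probability $\sigma_i^2$. We take the cube root of this probability with the factory of Mendo (2019), which extends one of Wästlund (1999). We normalize the results with the Bernoulli race of Dughmi et al. (2017). A pilot first finds the prices, and it samples each arm less when its price is high.

Let $t\,\widehat\sigma_i^2(t)$ be the sum of $(X-X')^2/2$ over the first $t$ pairs drawn from arm $i$ in step 2 below. Between integers we interpolate this sum linearly.

> **RaceBalance**, with $\epsilon=n^{-1/6}$. The run is cut off after $n$ pulls.
>
> 1. **Means.** Pull each arm $\lceil n\epsilon^2\rceil$ times and compute the averages $\widehat\mu_i$.
> 2. **Prices.** Lower $y$ continuously from $1+K^{3/2}$, drawing pairs as needed, with
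> $$x_i=y-w\widehat\mu_i,\qquad t_i=\frac{n\epsilon^2}{\max\{x_i,\epsilon\}},\qquad \widehat\ell_i=\Big(\frac{a\widehat\sigma_i(t_i)}{x_i}\Big)^{2/3}+\frac{\epsilon^2}{x_i}.$$
> Stop as soon as $\sum_i\widehat\ell_i=1$. Call arm $i$ *cheap* if $x_i\le\epsilon$, and *costly* otherwise.
> 3. **Race.** Set $b_i=\widehat\ell_i$ for cheap arms and $b_i=(a/x_i)^{2/3}$ for costly arms. Repeat the following trial independently until it succeeds.
>    - Draw an arm $i$ with probability proportional to $b_i$. If it is cheap, succeed.
>    - Otherwise toss its coin repeatedly and succeed at the first head. After the $t$-th tail, fail with probability $1/(3t)$. A trial that survives $n$ tosses succeeds.
> 4. **Commit.** Give all remaining pulls to the successful arm.

For $n\ge C$, the sum in step 2 starts below one. It is continuous in $y$ and diverges as $y\downarrow w\max_i\widehat\mu_i$. Hence step 2 stops, after at most $2K\lceil\epsilon n\rceil$ pulls.

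**Auditing.** The second algorithm is designed for $\mathcal P_s$ and takes $s$ as input. Most sites, the *followers*, use a plug-in allocation computed from a short pilot. A few *auditors* run a long pilot, estimate the bias of the followers, and move their own allocation in the opposite direction. Correcting many cheap runs by a few expensive ones is the principle of multilevel Monte Carlo (Giles, 2008).

A *round* pulls each arm three times and records $X$ and $(X'-X'')^2/2$. It yields a vector $Y\in[0,1]^{2K}$ with independent coordinates and mean $\theta=(\mu_i,\sigma_i^2)_i$.

Let $F$ be the map $\theta\mapsto\lambda^*$. By the implicit function theorem, $F$ is real analytic wherever all variance coordinates are positive. Elsewhere we set it equal to the uniform allocation $\mathbf u$. Let $\Pi$ be the Euclidean projection onto $\{\lambda\in\mathcal D_K:\min_i\lambda_i\ge\gamma\}$.

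Given $m$ rounds with average $\widehat\theta$ and a degree $k\le m$, define

$$\mathcal L[Q]=\sum_{|\alpha|\le k}\frac{\partial^\alpha Q(\widehat\theta)}{\alpha!}\prod_{j=1}^{2K}e_{j,\alpha_j},\qquad e_{j,l}=\binom ml^{-1}\sum_{\substack{S\subseteq[m]\\|S|=l}}\ \prod_{t\in S}(Y_{t,j}-\widehat\theta_j). \tag{3}$$

> **AuditBalance**, with $m_0=\lfloor\gamma n/12\rfloor$, $m=\lfloor n/(6K)\rfloor$ and $k=\lfloor c_2\kappa m\rfloor$. The constant $c_2=c_2(K)$ is fixed in App. A.
>
> 1. **Roles.** If $M\ge4/\gamma$, designate $\lceil\gamma M/4\rceil$ auditors in advance. Otherwise designate none. Let $\pi$ be the fraction of auditors.
> 2. **Follower.** Play $m_0$ rounds and let $G$ be the value of $\Pi\circ F$ at their average. The target is $(G-\pi\mathbf u)/(1-\pi)$.
> 3. **Auditor.** Play $m$ rounds. Compute $\widehat F=\mathcal L[F]$ and the average $U$ of $G$ over all subsets of $m_0$ rounds. Put $D=\widehat F-U$ if $\widehat F$ is defined and $\|\widehat F-U\|\le\pi/(2K)$, and $D=0$ otherwise. The target is $\mathbf u+D/\pi$.
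> 4. **Completion.** Each site brings its counts to $n$ times its target. It uses unbiased random rounding to adjacent integers with total $n$.

Since $\mathcal L[1]=1$, each target sums to one. Since $\pi\le\gamma/2$, the entries of a follower's target are at least $\gamma/2\ge3m_0/n$. Those of an auditor's target are at least $1/(2K)\ge3m/n$. So step 4 is always feasible.

## 4 Theoretical Guarantees

We begin with the two ingredients of the analysis of RaceBalance.

**Proposition 1** (Mendo, 2019, Thm. 1 and Eq. 9). *Toss a coin of bias $v$. Succeed at the first head, and after the $t$-th tail fail with probability $1/(3t)$. The probability of success is $v^{1/3}$.*

**Lemma 2.** *At the prices where RaceBalance stops, let $\ell_i=(a\sigma_i/x_i)^{2/3}$. There is a random variable $\zeta\ge1$, independent of the randomness used in step 3, such that $\mathbb E\zeta^3\le C$ and*

$$|\widehat\ell_i-\ell_i|\le\zeta\epsilon\max\{1,\epsilon/x_i\}\quad\text{for all }i.$$

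The exponent $\kappa$ arises from the distance between $\theta$ and the complex singularities of $F$, measured in standard deviations. For a coordinate $j\in[2K]$, write $\sigma_{(j)}$ for the standard deviation of the arm to which it belongs.

**Lemma 3.** *There is $c_0=c_0(K)\in(0,1)$ with the following property. For every instance in $\mathcal P_s$, the map $F$ extends holomorphically to the polydisc*

$$\Omega=\{z\in\mathbb C^{2K}:|z_j-\theta_j|<r_j\ \text{for all }j\},\qquad r_j=c_0\sqrt\kappa\,\sigma_{(j)},$$

*and $|F_i-\lambda_i^*|\le\lambda^*_i/2$ on $\Omega$.*

**Lemma 4.** *Let $n\ge C\kappa^{-3}$ and $\delta=(\kappa\gamma n)^{-1/2}$. For every instance in $\mathcal P_s$ there is an event $\mathcal E$, determined by an auditor's rounds, with $\mathbb P(\mathcal E^c)\le Ce^{-c\kappa n}$, and the following hold.*

1. *A follower has $\mathbb E\|G-\lambda^*\|^2\le C\delta^2$.*
2. *On $\mathcal E$, the estimate $\widehat F$ is defined and $\|\widehat F-U\|\le C\delta$.*
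3. *$\|\mathbb E[(\widehat F-\lambda^*)\mathbb 1_{\mathcal E}]\|\le Ce^{-c\kappa n}$.*

The exponential lower bound uses the fact that the expected allocation of a policy has no singularities.

**Lemma 5.** *Suppose that each arm $i$ takes values $x$ in a fixed finite set, with probabilities $p_{i,x}(z)$ that are polynomials in a parameter $z$. For every policy of horizon $n$, the expected share $P(z)=\bar\lambda_1$ is a polynomial, and*

$$|P(z)|\le\Big(\max_i\sum_x|p_{i,x}(z)|\Big)^n\quad\text{for all }z\in\mathbb C.$$

**Proposition 2** (two-constants theorem for a slit disc; see Ransford, 1995, Sect. 4.3). *There is a numerical constant $\omega\in(0,1)$ such that every entire function $\Phi$ and every $\rho>0$ satisfy*

$$\max_{|z|\le\rho}|\Phi|\le\Big(\max_{[\rho/2,\rho]}|\Phi|\Big)^{\omega}\Big(\max_{|z|\le2\rho}|\Phi|\Big)^{1-\omega}.$$

We can now state the main results. Both hold for every $w\in[0,1)$ and every $M\in\{1,2,\dots,\infty\}$.

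**Theorem 1.** *For $n\ge C$,*

$$c\,(1-w)\big(N^{-1/4}+n^{-1/3}\big)\ \le\ \mathfrak R_0(M,n)\ \le\ C\big(N^{-1/4}+n^{-1/3}\big).$$

*The upper bound is attained by independent runs of RaceBalance on blocks of length of order $\min\{n,N^{3/4}\}$.*

**Theorem 2.** *Let $0<s\le1/16$ and $\kappa=\min\{s,(1-w)^2s^{2/5}\}$. For $n\ge C\kappa^{-3}$,*

$$e^{-C\kappa n}\ \le\ \mathfrak R_s(M,n)\ \le\ \frac{C}{\kappa^3N}+e^{-c\kappa n}.$$

*The upper bound is attained by AuditBalance. In particular, $\mathfrak R_s(\infty,n)=e^{-\Theta(\kappa n)}$.*

**Remark 1 (dependence on $n$).** Fix $w$. In the worst case, isolated sites match a central learner up to a constant if and only if $n\gtrsim N^{3/4}$. On $\mathcal P_s$, the burn-in does not involve $N$. Beyond it, $n\ge C\kappa^{-1}\log N$ gives regret $O(1/N)$, whereas regret $N^{-b}$ requires $n\ge cb\,\kappa^{-1}\log N$.

**Remark 2 (comparison with ForcingBalance).** A central learner can run AuditBalance by treating consecutive blocks of pulls as sites. Its expected regret is then $O(1/N)$, compared with the $\widetilde O(N^{-1/2})$ guarantee for ForcingBalance, even though it erases all its observations every $O(\log N)$ steps. Theorem 1 does not contradict that guarantee, whose constants diverge as a variance tends to zero. The purely exponential rate concerns the expected allocation. We do not claim it for the realized allocation of a single run.

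**Remark 3 (dependence on the problem).** For $w=1$ the regret is linear in $\lambda$, so the classical $\Omega(n^{-1/2})$ bound (Auer et al., 2002) holds for every $M$. Any fixed weight on errors replaces this polynomial rate by an exponential one on $\mathcal P_s$. The exponent has the same order as in pure active exploration while $1-w\ge s^{3/10}$. Below that threshold it decreases in proportion to $(1-w)^2$.

**Remark 4 (proof).** The lemmas are proved in App. A and the theorems in Apps. B and C. The link between analyticity and exponential accuracy follows Nacu and Peres (2005). The exponent comes from locating the singularities of $\lambda^*$. The auditors are what keep the small factor $\gamma$ out of the exponent in the upper bound.

## 5 Hard Instances

### 5.1 A Rarely Varying Arm

Arms $2,\dots,K$ are Bernoulli$(1/2)$. Arm 1 takes the values $0,\frac12,1$ with probabilities $\frac z2,\,1-z,\,\frac z2$. All means equal $1/2$, and $\sigma_1^2=z/4$. By Lemma 1, for $z>0$ the share $\lambda=\lambda_1^*$ is a root of

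$$\Psi_1(z,\lambda)=(K-1)^3\lambda^3-z(1-\lambda)^3.$$

It therefore grows like $z^{1/3}$ near zero. The expected share $P(z)$ of a deployment cannot grow that quickly. Couple the runs of a site at parameters $0$ and $z$ until arm 1 first returns a value other than $1/2$. They separate with probability at most $z$ times the site's expected number of pulls of arm 1 at parameter $0$. Averaging over the sites gives

$$P(z)\le(1+nz)P(0). \tag{4}$$

This family yields the lower bound of Theorem 1 and the exponent $s$.

### 5.2 A Steady Arm Overtaking Noisy Arms

The second family applies when $1-w$ is small. Put

$$\Delta=\frac{a(K-1)^{3/2}}{4w},\qquad \tau=\Big(\frac{16s}{(K-1)^3}\Big)^{1/5}\le1,$$

and assume $\Delta\le1/324$. Arm 1 is uniform on the two points $\frac12+\Delta\pm\sqrt s$. For real $z$ with $|z|\le81$, every other arm takes the values $0,\frac12,1$ with probabilities

$$2\big(\tfrac14+\Delta z\big)^2,\qquad \tfrac34-4\Delta^2z^2,\qquad 2\big(\tfrac14-\Delta z\big)^2. \tag{5}$$

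These arms have mean $\frac12-\Delta z$ and variance $1/16$, so the instance lies in $\mathcal P_s$. The prices satisfy $x_2-x_1=w\Delta(1+z)$. For $\lambda=\lambda_1^*$, this reads

$$(1-\lambda)^{-3/2}-\tau^{5/2}\lambda^{-3/2}=1+z. \tag{6}$$

In the limit $s\to0$, the solution is zero for $z\le0$ and has a corner at $z=0$. For $s>0$ the corner is smoothed over a range of means of width about $\Delta\tau\asymp(1-w)s^{1/5}$. The square of this width is the second term in $\kappa$.

## 6 Conclusions

The tradeoff between rewards and errors can be optimized by sites that never communicate. The necessary and sufficient history per site is of order $N^{3/4}$ in the worst case, and of order $\kappa^{-1}\log N$ when the variances are bounded below.

Several questions remain. **1)** We treated $K$ as a constant and did not optimize the factor $\kappa^{-3}$. The transition between the two theorems, for $n<C\kappa^{-3}$, is open. **2)** Both algorithms know $n$, and AuditBalance also knows $s$. It would be useful to attain both theorems with one algorithm. **3)** We did not address the computational cost of the auditors, and we have not evaluated either algorithm empirically.

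## A Technical Lemmas

**Proof of Lemma 1.** Let $\psi(d,\ell)=d+2\ell^{3/2}d^{-1/2}-3\ell$. Since $\sum_i\lambda_i=1$,

$$f_w(\lambda)=y-3\sum_ix_i\ell_i-\sum_ix_i\psi(\lambda_i,\ell_i).$$

With $r=\sqrt{\ell/d}$ we have $\psi(d,\ell)=d(1-r)^2(1+2r)$. Hence

$$0\le\psi(d,\ell)\le d(1-r^2)^2=(d-\ell)^2/d.$$

Also $\psi(d+o,\ell)\le\psi(d,\ell)+o$ for $o\ge0$. This proves the first claim.

If all variances are positive, $\sum_i\ell_i$ decreases continuously from $\infty$ to $0$ as $y$ grows. At the level where it equals one, the allocation $\lambda=\ell$ makes every $\psi$ vanish, so it is optimal. From $\ell_i\le1$ we get $x_i\ge a\sigma_i$. Some arm has $\ell_j\ge1/K$ and thus $x_j\le aK^{3/2}$. Prices differ by at most one, so all are at most $C$.

Finally, the Hessian of $-f_w$ is diagonal with entries $\frac32a\sigma_i\lambda_i^{-5/2}\ge\frac32a\sigma_i$. Taylor's theorem at $\lambda^*$ gives the last claim. ∎

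**Proof of Lemma 2.** Draw in advance the $\lceil\epsilon n\rceil$ pairs per arm that step 2 may use, and set

$$\xi=\max_i\ \sup_{0<t\le\epsilon n}\frac{t\,|\widehat\sigma_i(t)-\sigma_i|}{\sqrt{\epsilon n}}.$$

An arm with $\sigma_i=0$ contributes zero. For any other arm, $|\widehat\sigma_i-\sigma_i|\le|\widehat\sigma_i^2-\sigma_i^2|/\sigma_i$. The variable $(X-X')^2/2$ lies in $[0,1]$ and has mean $\sigma_i^2$, so its variance is at most $\sigma_i^2$. Doob's inequality gives $\mathbb E\xi^2\le C$.

Since $n=\epsilon^{-6}$, we have $|\widehat\sigma_i(t_i)-\sigma_i|\le\xi\epsilon^{3/2}\max\{x_i,\epsilon\}$. By the subadditivity of $t\mapsto t^{2/3}$,

$$|\widehat\ell_i-\ell_i|\le\xi^{2/3}\epsilon\max\{1,\epsilon/x_i\}^{2/3}+\epsilon^2/x_i.$$

Take $\zeta=1+\xi^{2/3}$. ∎

**Proof of Lemma 3.** Let $x_i=a\sigma_i(\lambda_i^*)^{-3/2}$ be the optimal prices, labelled so that $x_1$ is the smallest. Put

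$$H=\sum_i\lambda_i^*/x_i,\qquad \chi_i=(s/\sigma_i^2)^{1/5}\le1.$$

Bounding a maximum from below by a weighted geometric mean gives, for every $i$,

$$x_1H\ge\max\Big\{\lambda_1^*,\frac{\lambda_i^*x_1}{x_i}\Big\}\ge(\lambda_1^*)^{3/5}\Big(\frac{\lambda_i^*x_1}{x_i}\Big)^{2/5}=\lambda_i^*\Big(\frac{\sigma_1}{\sigma_i}\Big)^{2/5}\ge\lambda_i^*\chi_i. \tag{7}$$

For $(\mu',v')\in\Omega$, let $p_i=v_i'/\sigma_i^2-1$ and $q_i=w(\mu_i'-\mu_i)/x_i$. The two terms in the definition of $\kappa$ give, respectively,

$$|p_i|\le c_0\sqrt s/\sigma_i\le c_0\chi_i,\qquad |q_i|\le c_0\sqrt\kappa/a\le2Kc_0\chi_i.$$

Shift the level by a complex number $h$ with $|h|\le\eta x_1$, where $\eta$ is a small constant. The demands become

$$\ell_i(h)=\lambda_i^*(1+p_i)^{1/3}(1-q_i+h/x_i)^{-2/3},$$

with principal branches. For small $\eta$ and $c_0$, these functions are holomorphic and satisfy $|\ell_i(h)-\lambda_i^*|\le\lambda_i^*/2$. On the circle $|h|=\eta x_1$, Taylor expansion and (7) give

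$$\Big|\sum_i\ell_i(h)-1+\tfrac23Hh\Big|\le C\sum_i\lambda_i^*\Big(\frac{|h|^2}{x_i^2}+|p_i|+|q_i|\Big)\le C(\eta^2+c_0)x_1H.$$

Choose $\eta$, and then $c_0$, so that the right side is smaller than $\frac23\eta x_1H$. By Rouché's theorem, $\sum_i\ell_i(h)=1$ has exactly one root in the disc, counted with multiplicity. By the implicit function theorem, this root is holomorphic in $(\mu',v')$.

For real parameters the root is real, by uniqueness, and the shifted prices are positive. Lemma 1 then identifies $\ell(h)$ with $F(\mu',v')$. ∎

**Proof of Lemma 4.** Set $c_2=c_0^2/(128e)$, so that

$$2ek\sigma_{(j)}^2/m\le(r_j/8)^2. \tag{8}$$

Let $\Omega'$ be the polydisc centred at $\theta$ with radii $r_j/2$. Let $\mathcal E$ be the event that, for all $j$,

$$|\widehat\theta_j-\theta_j|\le r_j/8\qquad\text{and}\qquad\frac1m\sum_t(Y_{t,j}-\theta_j)^2\le2\sigma_{(j)}^2.$$

Coordinate $j$ of $Y$ has variance at most $\sigma_{(j)}^2$. Also $r_j\le\sigma_{(j)}^2$ and $\kappa\le\sigma^2_{(j)}$. Bernstein's inequality therefore gives $\mathbb P(\mathcal E^c)\le Ce^{-c\kappa n}$.

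**Step 1 (plug-in estimates).** Let $z,z'\in[0,1]^{2K}$, with $|z_j'-\theta_j|\le r_j/8$ for all $j$. By Lemma 3 and (2), $\Pi F(z')=F(z')$. We claim that

$$\|\Pi F(z)-F(z')\|\le C\sum_j|z_j-z_j'|/r_j. \tag{9}$$

For $z\in\Omega'$, this follows from Cauchy's estimate and the nonexpansiveness of $\Pi$. For $z\notin\Omega'$, the sum is at least $3/8$ and the left side is bounded.

Taking $z'=\theta$ gives $\mathbb E\|G-\lambda^*\|^2\le C/(\kappa m_0)\le C\delta^2$, which is claim 1.

Next, fix rounds for which $\mathcal E$ holds. The average $z$ of a uniformly random $m_0$-subset of them satisfies $\mathbb E(z_j-\widehat\theta_j)^2\le2\sigma_{(j)}^2/m_0$. Taking $z'=\widehat\theta$ in (9) gives

$$\|U-F(\widehat\theta)\|\le C\delta. \tag{10}$$

**Step 2 (the size of the correction).** We use a known bound on centred elementary symmetric polynomials (see, e.g., Han and Niles-Weed, 2024), and include its short proof. The numbers $Y_{t,j}-\widehat\theta_j$ sum to zero. On $\mathcal E$, the AM–GM inequality thus gives, for $h\in\mathbb C$,

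$$\prod_t\big|1+h(Y_{t,j}-\widehat\theta_j)\big|^2\le\big(1+2\sigma_{(j)}^2|h|^2\big)^m.$$

Apply Cauchy's estimate on the circle $|h|^2=l/(2m\sigma_{(j)}^2)$, and use $\binom ml\ge(m/l)^l$ and (8). For $2\le l\le k$ we obtain

$$|e_{j,l}|\le\big(2el\sigma_{(j)}^2/m\big)^{l/2}\le(r_j/8)^l\,l/k.$$

Moreover $e_{j,0}=1$ and $e_{j,1}=0$. Now let $Q$ be holomorphic on $\Omega'$. Cauchy's estimates at $\widehat\theta$ with radii $r_j/4$ show that, on $\mathcal E$,

$$|\mathcal L[Q]-Q(\widehat\theta)|\le\Big[\Big(1+\frac1k\sum_{l\ge2}l2^{-l}\Big)^{2K}-1\Big]\sup_{\Omega'}|Q|\le\frac Ck\sup_{\Omega'}|Q|. \tag{11}$$

Take $Q=F_i$. Since $1/k\le C\delta$, (10) and (11) prove claim 2.

**Step 3 (bias).** Let $\Lambda$ be the linear functional on polynomials of degree at most $k$ defined by

$$\Lambda[z^\alpha]=\prod_j\binom m{\alpha_j}^{-1}\sum_{|S|=\alpha_j}\ \prod_{t\in S}Y_{t,j}.$$

By the binomial theorem, for any centre $z^0$, the value $\Lambda[(z-z^0)^\alpha]$ is the same expression with $Y_{t,j}-z^0_j$ in place of $Y_{t,j}$. Taking $z^0=\widehat\theta$ shows that $\mathcal L=\Lambda$ on these polynomials.

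Now take $z^0=\theta$. By independence, $\Lambda[(z-\theta)^\alpha]$ has mean zero when $\alpha\ne0$. Products over distinct subsets are orthogonal, so by (8) its second moment is at most

$$\prod_j\sigma_{(j)}^{2\alpha_j}\binom m{\alpha_j}^{-1}\le\prod_j(r_j/8)^{2\alpha_j}.$$

Let $Q_i$ be the Taylor polynomial of $F_i$ at $\theta$ of degree $k$. Since $|F_i|\le2$ on $\Omega$, its coefficients are at most $2\prod_jr_j^{-\alpha_j}$ in absolute value. Therefore $\mathbb E\Lambda[Q_i]=\lambda_i^*$ and $\mathbb E\Lambda[Q_i]^2\le C$.

Cauchy's estimate on complex lines through $\theta$ gives $|F_i-Q_i|\le2^{1-k}$ on $\Omega'$. By (11), $|\widehat F_i-\Lambda[Q_i]|\le C2^{-k}$ on $\mathcal E$. The Cauchy–Schwarz inequality now yields

$$\big|\mathbb E[(\widehat F_i-\lambda_i^*)\mathbb 1_{\mathcal E}]\big|\le C2^{-k}+C\,\mathbb P(\mathcal E^c)^{1/2}\le Ce^{-c\kappa n}.\qquad∎$$

**Proof of Lemma 5.** A deterministic policy is a tree of depth $n$. Each leaf contributes to $P(z)$ a number in $[0,1]$ times the product of the probabilities along its path. At each node, the moduli of the outgoing probabilities sum to at most $\max_i\sum_x|p_{i,x}(z)|$. The bound follows by induction on the depth. Averaging over a random seed preserves this bound and the bound on the degree. ∎

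## B Proof of Theorem 1

**Sketch of the proof.** The pilot finds prices at which the race weights sum to $1+O(\epsilon)$. The race then meets each demand in expectation, up to a common factor $1+O(\epsilon)$ and an overhead. By Lemma 1 the common factor has only a quadratic cost, and the overhead is inversely proportional to the price. Both costs are $O(\epsilon^2)=O(n^{-1/3})$.

**Step 1 (the race).** Consider one run of RaceBalance without its cutoff. Condition on the samples of step 1 and on the pairs drawn in advance for step 2. This fixes $\zeta$ and the prices $x_i\le C$.

The time $W$ at which a costly trial would give up satisfies

$$\mathbb P(W>t)=\prod_{j\le t}\Big(1-\frac1{3j}\Big)\le t^{-1/3}.$$

A trial thus uses at most $2\,\mathbb E\min\{W,n\}\le Cn\epsilon^2$ pulls in expectation. By Proposition 1, the success probability of a costly arm lies in $[\sigma_i^{2/3},\sigma_i^{2/3}+\epsilon^2]$. It is positive because $\mathbb P(W>n)>0$.

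Let $d_i$ be $b_i$ times the success probability of arm $i$, and let $Z=\sum_id_i$. A cheap arm has $d_i=\widehat\ell_i\ge\epsilon^2/x_i$. A costly arm has $b_i\le C/x_i$, so

$$0\le d_i-\ell_i\le C\epsilon^2/x_i\le C\epsilon.$$

We combine these facts with Lemma 2 and $\sum_i\widehat\ell_i=1$, using $(d_i-\ell_i)^2/d_i\le d_i-\ell_i$ for costly arms. This gives

$$|Z-1|\le C\zeta\epsilon,\qquad x_i\frac{(d_i-\ell_i)^2}{d_i}\le C\zeta^2\epsilon^2\quad\text{for every }i. \tag{12}$$

Let $\mathcal G$ be the event $\{\zeta\epsilon\le c\}$, with $c$ small enough that $Z\in[1/2,2]$ on $\mathcal G$. By Markov's inequality, $\mathbb P(\mathcal G^c)\le C\epsilon^3$.

**Step 2 (overhead).** Let $O_i$ count the pulls of arm $i$ in steps 1 and 2 and in failed trials, and put $O=\sum_iO_i$. The expected number of trials on arm $i$ is $b_i/Z$, and cheap trials use no pulls. On $\mathcal G$, the conditional expectations therefore satisfy

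$$\mathbb EO_i/n\le C\epsilon^2/\max\{x_i,\epsilon\}. \tag{13}$$

In particular, $\mathbb EO/n\le C\epsilon\le1/2$.

The trials are i.i.d., so the winner $I$ is independent of the failed trials, and $\mathbb P(I=i)=d_i/Z$. With the cutoff, arm $i$ receives $(n-O)_+\mathbb 1\{I=i\}$ pulls plus at most $O_i$ others. Its conditional expected share is thus

$$\lambda_i'=\beta d_i+o_i,\qquad \beta=\frac{\mathbb E(1-O/n)_+}{Z},\qquad 0\le o_i\le\mathbb EO_i/n.$$

On $\mathcal G$ we have $\beta\in[1/4,2]$ and $|\beta-1|\le C\zeta\epsilon$.

**Step 3 (ex-ante regret).** Replacing $\mu$ by $\widehat\mu$ changes $R$ by at most $2\|\widehat\mu-\mu\|_\infty$, and $\mathbb E\|\widehat\mu-\mu\|_\infty\le C(n\epsilon^2)^{-1/2}=C\epsilon^2$. Apply Lemma 1 to the parameters $(\widehat\mu,\sigma)$. On $\mathcal G$, (12) and (13) give

$$R(\lambda')-2\|\widehat\mu-\mu\|_\infty\le C\sum_ix_i\Big((\beta-1)^2d_i+\frac{(d_i-\ell_i)^2}{d_i}+o_i\Big)\le C\zeta^2\epsilon^2.$$

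Every arm always has share at least $\epsilon^2$. On $\mathcal G^c$, the conditional expected allocation therefore has regret at most $C/\epsilon$. By Jensen's inequality,

$$R(\bar\lambda)\le C\epsilon^2+C\epsilon^2\,\mathbb E\zeta^2+C\epsilon^3/\epsilon\le C\epsilon^2. \tag{14}$$

**Step 4 (many sites).** Suppose that $M\ge n^{1/3}$ independent sites run RaceBalance. Then $\widetilde\lambda_i$ is an average of $M$ i.i.d. variables in $[1/M,1]$. Its variance is at most $\bar\lambda_i/M$, and $\mathbb P(\widetilde\lambda_i<\bar\lambda_i/2)\le e^{-M\bar\lambda_i/8}$.

Consider the first-order Taylor remainder of $t^{-1/2}$ at $\bar\lambda_i$. It is at most $C\bar\lambda_i^{-5/2}(t-\bar\lambda_i)^2$ for $t\ge\bar\lambda_i/2$, and at most $\sqrt M$ for $1/M\le t<\bar\lambda_i/2$. Since $e^{-t/8}\le Ct^{-3/2}$,

$$\mathbb ER(\widetilde\lambda)\le R(\bar\lambda)+\frac CM\sum_ia\sigma_i\bar\lambda_i^{-3/2}.$$

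Each summand is at most $C$. This is immediate when $\bar\lambda_i\ge1/(4K)$. Otherwise, double $\bar\lambda_i$ by taking mass from an arm whose share is at least $1/K$. This raises $f_w$ by at least $ca\sigma_i\bar\lambda_i^{-1/2}-C\bar\lambda_i$. By (14), the increase is at most $C\epsilon^2\le C\bar\lambda_i$, which gives the claim. Hence $\mathbb ER(\widetilde\lambda)\le Cn^{-1/3}$.

**Step 5 (few sites).** If $M<n^{1/3}$, then $M<N^{1/4}$. Split each site into $J=\lceil N^{1/4}/M\rceil$ blocks of length $n'=\lfloor n/J\rfloor$. Then

$$N^{1/4}\le MJ\le2N^{1/4},\qquad \tfrac12N^{3/4}-1\le n'\le(MJ)^3.$$

By Step 4, the blocks have pooled expected regret at most $CN^{-1/4}$. The leftover pulls form a fraction $t\le2N^{-3/4}$ of the total and may be assigned arbitrarily. They lower the reward term by at most $t$ and multiply the error term by at most $(1-t)^{-1/2}$. The error term of any allocation is at most its regret plus $C$, so the bound $CN^{-1/4}$ persists. This proves the upper bound.

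**Step 6 (lower bound).** Use the family of Sect. 5.1, and write $R_z$ for its regret function. The optimal value is $w/2-a(K-1+z^{1/3})^{3/2}$. By convexity, arms $2,\dots,K$ contribute at least $a(K-1)^{3/2}(1-\lambda_1)^{-1/2}$ to the error term. Hence

$$R_0(\lambda)\ge a\lambda_1/2,\qquad R_z(\lambda)\ge a\Big(\sqrt{z/\lambda_1}-\tfrac32\sqrt K\,z^{1/3}\Big).$$

Choose $\eta=\eta(K)\le1/4$ so small that $\lambda_1\le2\eta z^{1/3}$ implies $R_z(\lambda)\ge az^{1/3}$. Fix $z\in\{1/n,\,N^{-3/4}\}$, omitting the second value if $M=\infty$. If $P(0)>\eta z^{1/3}$, the regret at parameter $0$ is at least $a\eta z^{1/3}/2$. Suppose instead that $P(0)\le\eta z^{1/3}$.

- For $z=1/n$, (4) gives $P(z)\le2\eta z^{1/3}$. Thus $\mathbb ER_z(\widetilde\lambda)\ge R_z(\bar\lambda)\ge an^{-1/3}$.
- For $z=N^{-3/4}$, the coupled runs separate at some site with probability at most $zNP(0)\le1/4$. At parameter $0$, Markov's inequality gives $\widetilde\lambda_1\le2\eta z^{1/3}$ with probability at least $1/2$. Thus $\mathbb ER_z(\widetilde\lambda)\ge aN^{-1/4}/4$.

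In every case the worst-case regret is at least $caz^{1/3}$. ∎

## C Proof of Theorem 2

**Sketch of the proof.** The auditors' statistic $U$ has exactly the mean of the followers' statistic $G$, so the followers' bias cancels. For the lower bound, the optimal share solves a polynomial equation with branch points near the real axis. A policy with very small bias would give a polynomial that nearly solves this equation on an interval. By Proposition 2 it would nearly solve it on a disc containing the branch points, and we show that this is impossible.

**Step 1 (bias of AuditBalance).** Suppose that $M\ge4/\gamma$, so that $\pi\in[\gamma/4,\gamma/2]$. The assumption $n\ge C\kappa^{-3}$ makes $\delta/\gamma=(c_1^3\kappa^3n)^{-1/2}$ as small a constant as we wish. By Lemma 4(2), $D=\widehat F-U$ on $\mathcal E$. Since $\mathbb EU=\mathbb EG$,

$$\bar\lambda=(\mathbb EG-\pi\mathbf u)+(\pi\mathbf u+\mathbb ED)=\mathbb E[U+D].$$

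The vector $U+D$ is bounded and equals $\widehat F$ on $\mathcal E$. Lemma 4(3) gives $\|\bar\lambda-\lambda^*\|\le Ce^{-c\kappa n}$.

**Step 2 (variance and regret).** By Lemma 4, a follower's allocation has variance at most $C\delta^2$. Since $\mathbb P(\mathcal E^c)\le C\delta^2$, an auditor's has variance at most $C\delta^2/\pi^2$. These bounds include the rounding, which contributes $O(n^{-2})$. The sites are independent, so

$$\mathbb E\|\widetilde\lambda-\lambda^*\|^2\le\frac{C\delta^2}{\gamma M}+Ce^{-c\kappa n}.$$

If $M<4/\gamma$, all sites are followers. The same bound then follows from Lemma 4(1) and convexity.

In both cases $\widetilde\lambda_i\ge3m_0/n\ge c\gamma$ for all $i$. Lemma 1 at the optimal level gives

$$\mathbb ER(\widetilde\lambda)\le\frac C\gamma\,\mathbb E\|\widetilde\lambda-\lambda^*\|^2\le\frac{C}{\kappa\gamma^3N}+\frac C\gamma e^{-c\kappa n}.$$

We have $\kappa\gamma^3=c_1^3\kappa^3$. Since $\kappa n\ge C\kappa^{-2}$, the factor $C/\gamma$ is absorbed by decreasing $c$. This proves the upper bound for finite $M$. Letting $M\to\infty$ in (1) gives the ex-ante case.

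**Step 3 (from the disc to the real axis).** By (1), it suffices to prove the lower bound for the ex-ante regret of one policy. For each family of Sect. 5 we will specify three objects:

- a radius $\rho\le81$;
- a real interval that contains $[\rho/2,\rho]$ and on which the family lies in $\mathcal P_s$;
- a polynomial $\Psi$ with $\Psi(z,\lambda_1^*(z))=0$ on that interval, whose degree and coefficients are bounded by $C$.

Let $B$ be the maximum of $|P-\lambda_1^*|$ on the interval. Put

$$\Phi(z)=\Psi(z,P(z)),\qquad A=\max_{|z|\le\rho}|\Phi(z)|.$$

On $[\rho/2,\rho]$, both $P$ and $\lambda_1^*$ lie in $[0,1]$, so $|\Phi|\le CB$ there. If $|P|\le e^{Cn\kappa'}$ on $|z|\le2\rho$ for some $\kappa'>0$, then Proposition 2 gives

$$B\ge c\,A^{1/\omega}e^{-Cn\kappa'}. \tag{15}$$

It remains to bound $A$ from below.

**Step 4 (the exponent $s$).** Take the family of Sect. 5.1, with $\rho=8s$, the interval $[4s,8s]$ and $\Psi=\Psi_1$. Lemma 5 gives $|P(z)|\le(1+2|z|)^n$, so we may take $\kappa'=s$.

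Evaluating $\Phi$ at $0$ shows that $P(0)\le A^{1/3}$. By (4), $P(1/n)\le2A^{1/3}$. If $A\le1/64$, then $P(1/n)\le1/2$. Evaluating $\Phi$ at $1/n\le\rho$ then gives

$$\frac1{8n}\le A+8K^3A.$$

In all cases $A\ge c/n$, and (15) yields

$$B\ge c\,n^{-1/\omega}e^{-Cns}. \tag{16}$$

**Step 5 (the exponent $(1-w)^2s^{2/5}$).** Suppose that $1-w\le c$, with $c$ small enough that $w\ge1/2$ and $\Delta\le1/324$. Take the family of Sect. 5.2. At least one of the two values $\rho\in\{27\tau,81\tau\}$ satisfies $|\rho-2|\ge27\tau$. Choose such a value, and use the interval $[-\rho,\rho]$.

For complex $z$, the moduli of the probabilities (5) sum to at most $1+8\Delta^2|z|^2$. By Lemma 5 we may take $\kappa'=(1-w)^2s^{2/5}$.

To clear the radicals in (6), multiply over the four choices of signs:

$$\begin{aligned}\Psi(z,\lambda)&=\lambda^6(1-\lambda)^6\prod_{\pm,\pm}\Big(1+z\pm(1-\lambda)^{-3/2}\pm\tau^{5/2}\lambda^{-3/2}\Big)\\
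&=\big[(1+z)^2\lambda^3(1-\lambda)^3-\lambda^3-\tau^5(1-\lambda)^3\big]^2-4\tau^5\lambda^3(1-\lambda)^3.\end{aligned}$$

The left side of (6) is increasing in $\lambda$ and is less than one at $\lambda=\tau/4$. Hence $\lambda_1^*(\rho)>\tau/4$. At $z=-\rho$, (6) implies $\tau^{5/2}\lambda^{-3/2}\ge27\tau$, so $\lambda_1^*(-\rho)\le\tau/9$.

Suppose that $B<\tau/72$. Then $|P(-\rho)|<\tau/8<|P(\rho)|$. By continuity, some point $z_0$ on the circle $|z|=\rho$ has $|P(z_0)|=\tau/8$. At $\lambda=P(z_0)$, with the principal branch of $(1-\lambda)^{-3/2}$,

$$|(1-\lambda)^{-3/2}-1|\le\tau/4,\qquad|\tau^{5/2}\lambda^{-3/2}|=8^{3/2}\tau.$$

Each of the four factors in $\Psi$ is therefore within $23\tau$ of $z_0$ or of $2+z_0$. Both of these numbers have modulus at least $27\tau$, so

$$A\ge|\Phi(z_0)|\ge(\tau/8)^6(7/8)^6(4\tau)^4\ge c\tau^{10}.$$

We combine this with (15). Whether or not $B<\tau/72$, we obtain

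$$B\ge c\,\tau^{10/\omega}e^{-Cn(1-w)^2s^{2/5}}. \tag{17}$$

**Step 6 (regret bound).** By the last claim of Lemma 1, each family contains an instance in $\mathcal P_s$ with $R(\bar\lambda)\ge\frac34a\sqrt s\,B^2$. The quantities $a$, $s$ and $\tau$ are all at least $c\kappa\ge1/n$, and $\kappa n\ge n^{2/3}\ge\log n$. The polynomial factors in (16) and (17) can therefore be absorbed into the exponents.

If $1-w\le c$, the larger of the two resulting bounds is at least $e^{-C\kappa n}$. If $1-w>c$, then $s\le C\kappa$, and (16) alone gives this bound. ∎
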